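# Polynomial-Time Equilibrium Computation in Games with Any Fixed Number of Smart Contracts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study perfect-information games in which players can deploy smart contracts, that is, binding restrictions on their own moves that may depend on contracts deployed later. Hall-Andersen and Schwartzbach (2021) solved two-contract games in polynomial time and conjectured that three contracts make the problem NP-complete. We show that the conjecture is false unless P = NP. The subgame perfect outcome of a game with $m$ nodes and $k$ contracts can be computed in time $2^{O(k)}\mathrm{poly}(m)$, for any number of players and any placement of the contracts. The dependence on $k$ is optimal under the Exponential Time Hypothesis, and for unbounded $k$ the problem is PSPACE-complete. Three players who each deploy a contract before play can be handled in time $O(m\log m)$. Our starting point is the follower's best manipulation of Yu and Chen (2024). We recast it as a single score that remains valid when several manipulators compete, which reduces every contract to a choice between two sides.

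## 1 Introduction

A smart contract lets a player bind herself in advance, so that threats she would not want to carry out become credible. A contract can also react to other contracts. Hall-Andersen and Schwartzbach (2021) model this by adding *contract nodes* to a game tree. One contract gives a Stackelberg game, and two give a reverse Stackelberg game. The model has been used to find attacks on auctions, transaction fee mechanisms and decentralized exchanges (Landis and Schwartzbach, 2023, 2024b).

Each contract specifies a reaction to every possible later contract. The size of a game with $k$ contracts, written out in full, can therefore be a tower of exponentials of height $k$. For perfect-information games with $m$ nodes and $\ell$ leaves, Hall-Andersen and Schwartzbach solve the two-contract case in time $O(m\ell)$ and show PSPACE-hardness for unboundedly many contracts. They **conjecture that the problem is NP-complete for three contracts**. To our knowledge the conjecture has remained open.

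We approach it through an idea from online learning. Yu and Chen (2024) study a follower who steers a no-regret leader by committing to a response function. Their *follower's best manipulation* (FBM) picks a target and answers every other action with the response that is worst for the leader. The exponentially many response functions then reduce to one threshold that the target must pass.

Table 1 shows why more is needed when there are two manipulators. Suppose players 1, 2 and 3 deploy contracts in this order. Players 2 and 3 each have maximin payoff 2, so using these payoffs as thresholds suggests that player 1 can obtain her favorite outcome $z_3$. However, player 2 can commit to $z_4$. This drives player 3 to $L$ whatever player 1 has promised, and player 2 receives at least 3. Player 1 has to settle for $z_1$.

| Player 3 plays | Next mover | First option | Second option |
|---|---|---|---|
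| $L$ | Player 1 | $z_1=(2,3,3)$ | $z_2=(1,4,2)$ |
| $R$ | Player 2 | $z_3=(4,2,4)$ | $z_4=(3,1,1)$ |

*Table 1: A three-player game. Each triple lists the payoffs of players 1, 2 and 3.*

Thus a player's threshold depends on a contest over the manipulation of later players. We show that such contests have a simple form. Give each outcome the manipulated player's rank, with a plus sign if the outcome is a target and a minus sign otherwise. Maximizing this *signed score* makes targets as attractive as possible and everything else as unattractive as possible, as FBM does. A rival with the opposite targets minimizes the same score. The contest is therefore zero-sum and can be solved separately after each action of the manipulated player. As a result, every contract reduces to a choice between joining the maximizers and joining the minimizers (Theorem 1).

We apply this in two settings. When **every player holds a contract** at the start, the FBM rule extends to any number of players, with one threshold for each later player. The outcome is Pareto efficient and can be found in nearly linear time for each fixed $k$ (Theorem 2).

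With **arbitrary players and contracts**, we give an algorithm with running time $2^{O(k)}\mathrm{poly}(m)$ (Theorem 3). This refutes the conjecture unless P = NP, and it remains polynomial for logarithmically many contracts. We also prove a matching conditional lower bound and membership in PSPACE (Theorem 4).

## 2 Related Work

**Games with smart contracts.** The closest work is that of Hall-Andersen and Schwartzbach (2021). Besides the results above, they prove $\Sigma_k^p$-hardness for $k$ contracts under imperfect information. Landis and Schwartzbach (2024a) ask which games are unaffected by contracts, and their efficient test uses the two-contract algorithm. The PSPACE-hardness in Theorem 4 is due to Hall-Andersen and Schwartzbach. We give a separate reduction with one contract per variable, which also yields the lower bound in terms of $k$.

**Commitment and manipulation.** Enforcing a target by worst responses is an old principle. It underlies the inducible regions of Tolwinski (1983) and Luh et al. (1984), the commitment algorithms of Letchford and Conitzer (2010) and Bošanský et al. (2015), and the characterization of deception by Birmpas et al. (2020). We use the formulation of Yu and Chen (2024). Each of these works has a single manipulator. Towers of response functions go back to the metagames of Howard (1971), who characterizes their Nash outcomes rather than the outcome of backward induction.

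**Algorithmic tools.** The order given by our signed score has the same shape as the reward order of parity games (Vöge and Jurdziński, 2000). In Section 6 we search for a certificate by querying balanced points of a candidate set, an idea that Chen et al. (2024) use for contraction maps. Our balanced points come from a k-d tree construction (Bentley, 1975).

## 3 Preliminary

Let $Z$ be a set of $\ell\ge2$ outcomes. Each player $i$ has a ranking, a bijection $r_i:Z\to\{1,\dots,\ell\}$, and prefers higher ranks. Preferences are thus strict, which is the generic case. Tied payoffs are covered if each player breaks ties by a fixed order on $Z$.

A *plain tree* $T$ is a finite rooted tree whose leaves are labeled by outcomes and whose internal nodes are owned by players. Its subgame perfect outcome $\mathrm{out}(T)$ is unique. At a leaf it is the label, and at a node of player $j$ it is her favorite among the outcomes of the children.

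A *cut* $c$ for player $i$ keeps a nonempty set of children at each node owned by $i$. We write $T^c$ for the remaining tree. Cuts of different players commute. Let $X_i(T)$ be the plain tree whose root is owned by $i$ and has a child $T^c$ for every cut $c$ of $i$. Two cuts may give the same tree, and our proofs apply whether or not such duplicates are kept.

A *game with contracts* $G$ has leaves, move nodes and contract nodes. We write $C_iG'$ for a contract node of player $i$ with the single child $G'$. Following Hall-Andersen and Schwartzbach (2021), we expand $G$ from the bottom up into a plain tree $\widehat G$:

- A leaf is unchanged.
- A move node keeps its owner, and its children are expanded.
- A contract node $C_iG'$ becomes $X_i(\widehat{G'})$.

An earlier contract can therefore cut differently after each later contract.

The problem is to compute $\mathrm{out}(G):=\mathrm{out}(\widehat G)$ from $G$ and the rankings. We ask for the outcome because the strategies are too large to write down. Let $m$ be the number of nodes of $G$. Every outcome labels some leaf, so $\ell\le m$. Let $k$ be the largest number of distinct players who own contract nodes on one root-to-leaf path. This is at most the number of contracts. Finally, let $h=\lceil\log_2(2\ell+1)\rceil$.

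## 4 A contract holder between rival manipulators

### 4.1 The signed score

An *alignment* $\pi=i_1^{\epsilon_1}\cdots i_d^{\epsilon_d}$ is a list of distinct players with signs $\epsilon_a\in\{+,-\}$. A player outside the list is *free*. For a plain tree $T$ and a score $s:Z\to\mathbb R$, define

$$
V(T,\pi,s)=\operatorname*{opt}_{c_1}\cdots\operatorname*{opt}_{c_d}\; s\big(\mathrm{out}(T^{c_1,\dots,c_d})\big). \tag{1}
$$

Here $c_a$ ranges over the cuts of player $i_a$, and opt is max for the sign $+$ and min for the sign $-$. For a game with contracts, set $V(G,\pi,s)=V(\widehat G,\pi,s)$.

For $S\subseteq Z$, let $W(G,\pi,S)$ be the statement $V(G,\pi,\mathbf 1_S)=1$. It says that the maximizers can force an outcome in $S$. For the empty alignment it says $\mathrm{out}(G)\in S$.

The value $V$ lies in $s(Z)$ and is nondecreasing in $s$, and $W$ is monotone in $S$. Nondecreasing maps commute with max and min, so for every real $t$,

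$$
V(G,\pi,s)\ge t\iff W(G,\pi,\{z:s(z)\ge t\}). \tag{2}
$$

If $s$ takes integer values in $[-\ell,\ell]$, binary search therefore finds $V$ with $h$ evaluations of $W$.

For a player $j$ and a target set $S$, the *$j$-signed score* is

$$
s_{j,S}(z)=\begin{cases}r_j(z)&z\in S,\\-r_j(z)&z\notin S.\end{cases}
$$

By (2), $W(G,\pi,S)$ holds exactly when $V(G,\pi,s_{j,S})>0$. For $x,y\in s_{j,S}(Z)$, let $x\oplus y$ be the one with the larger absolute value, which is the one that player $j$ would choose. Distinct values have distinct absolute values. Hence $\oplus$ is well defined, commutative and associative, and

$$
x\oplus y>0\iff x+y>0. \tag{3}
$$

### 4.2 Reducing a contract to a choice of side

**Theorem 1 (Taking sides).** *Let $G$ be a game with contracts whose root is owned by $j$, and let $\pi$ be an alignment.*

*(a) Suppose $j$ is free and $s$ is $j$-signed. If the root is a move node with children $G_1,\dots,G_q$, then*

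$$
V(G,\pi,s)=V(G_1,\pi,s)\oplus\cdots\oplus V(G_q,\pi,s).
$$

*If $G=C_jG'$, then*

$$
V(G,\pi,s)=V(G',j^+\pi,s)\oplus V(G',j^-\pi,s). \tag{4}
$$

*(b) Suppose $j$ occurs in $\pi$ and $s$ is any score. At a move node, $V(G,\pi,s)$ equals $\max_aV(G_a,\pi,s)$ if $j$ has sign $+$, and $\min_aV(G_a,\pi,s)$ if $j$ has sign $-$. If $G=C_jG'$, then $V(G,\pi,s)=V(G',\pi,s)$.*

The proof is in Appendix A. Together with (2), the theorem evaluates any game without constructing a cut.

## 5 Manipulation when every player holds a contract

Let $G$ be a plain tree with players $1,\dots,k$, where $k\ge2$. Put $\Gamma_i=C_iC_{i+1}\cdots C_kG$ and $\Gamma_{k+1}=G$. For $i\ge2$, define the threshold

$$
\tau_i=V\big(\Gamma_{i+1},\;i^+(i-1)^-\cdots1^-,\;r_i\big).
$$

This is the rank that player $i$ can secure when the earlier players give her their worst response and the later players act in their own interests.

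**Theorem 2 (Best manipulation with $k$ contracts).** *The outcome of $\Gamma_1$ is player 1's favorite element of*

$$
\{z\in Z:\ r_i(z)\ge\tau_i\text{ for }i=2,\dots,k\}.
$$

*It is Pareto efficient, and it can be computed from the rankings with $O(m(2h)^{k-2})$ operations.*

The proof is in Appendix B. Algorithm 1 gives the case $k=3$.

> **Algorithm 1: Best manipulation with three contracts**
>
> **Input:** a plain tree $G$ and rankings $r_1,r_2,r_3$.
>
> 1. Set $\tau_3=V(G,3^+2^-1^-,r_3)$.
> 2. For a rank $t$, let $s_t$ be the 3-signed score with target set $\{r_2\ge t\}$.
> 3. By binary search, find the largest $t$ with $V(G,3^+2^+1^-,s_t)+V(G,3^-2^+1^-,s_t)>0$. Call it $\tau_2$.
>
> **Output:** player 1's favorite $z$ with $r_2(z)\ge\tau_2$ and $r_3(z)\ge\tau_3$.

By Theorem 1(b), each value in Lines 1 and 3 takes one minimax pass over $G$. The total is $O(m\log\ell)$ operations.

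In Table 1, Line 1 gives $\tau_3=2$. For $t=3$, the scores of $z_1,\dots,z_4$ are $3,2,-4,-1$, and the sum in Line 3 is $2-1>0$. For $t=4$, they are $-3,2,-4,-1$, and the sum is $-1-3<0$. Thus $\tau_2=3$, and the output is $z_1$.

## 6 Manipulation with arbitrary players and contracts

We now allow players without contracts, repeated contracts, and contracts in the middle of the game. A direct use of Theorem 1 may start a new binary search at every node of a free player, so its cost can be exponential in the depth. We avoid this by running many of these searches jointly.

### 6.1 The search algorithm

We first put all cases of Theorem 1 into one form.

**Proposition 1.** *From $G$ one can build, in time $2^k\mathrm{poly}(m)$, a binary tree $H$ with at most $2^km$ leaves and the following properties. Each node $v$ stands for a game and an alignment, whose functions we denote by $V_v$ and $W_v$. The root stands for $G$ with the empty alignment, and each leaf stands for a leaf of $G$. For an internal node $v$ with children $L,R$,*

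$$
W_v(S)\iff V_L(s_{v,S})+V_R(s_{v,S})>0. \tag{5}
$$

*Here $s_{v,S}$ is an explicit score with integer values in $[-\ell,\ell]$, and it is pointwise nondecreasing in $S$.*

Fix $D=\lceil\sqrt h\rceil\ge2$. Suppose we want to decide $W_u(S)$ at an internal node $u$ of $H$ with $n$ leaves below it. Call a node of this subtree *large* if it is internal and has more than $n/D$ leaves below it. A child of a large node that is not itself large is *small*. A large node is a *fork*, a *link* or an *end* according to whether it has two, one or no large children. The ends have disjoint sets of leaves, so there are $e<D$ ends and $e-1$ forks.

A *guess* $\theta$ assigns an integer $\theta_v\in[-\ell,\ell]$ to each fork $v$. Given a guess, we propagate sets down the large nodes, starting from $S_u=S$. At a node $v$, write $s=s_{v,S_v}$.

- At a fork, the left child receives $\{s\ge\theta_v\}$ and the right child receives $\{s\ge1-\theta_v\}$.
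- At a link, we compute the value $y$ of the small child for the score $s$. The large child receives $\{s\ge1-y\}$.
- At an end, we compute the values of both children for $s$. The end *accepts* if their sum is positive, that is, if $W_v(S_v)$ holds. Otherwise it *rejects*.

The value of each small node is found by binary search, with at most $h$ recursive calls.

For an end $w$, let $P_w(\theta)$ be the box of guesses $\theta'$ such that $\theta'_v\ge\theta_v$ at every fork where the path to $w$ turns left, and $\theta'_v\le\theta_v$ at every fork where it turns right. Call $\theta$ *balanced* for a set $K$ of guesses if $|K\cap P_w(\theta)|\ge|K|/e$ for every end $w$.

> **Algorithm 2: Test$(u,S)$**
>
> 1. If $u$ is a leaf, return whether its outcome is in $S$.
> 2. Let $K$ be the set of all guesses.
> 3. If $K$ is empty, return false. Otherwise choose a guess $\theta$ that is balanced for $K$.
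> 4. Propagate $S$ under $\theta$. If every end accepts, return true.
> 5. Choose an end $w$ that rejects, remove $P_w(\theta)$ from $K$, and go to Line 3.

Line 5 removes only guesses that would also fail, and Line 3 ensures that it removes at least a $1/D$ fraction of $K$. The parameter $D$ balances two costs. It is small enough that $K$ can be maintained by brute force, and large enough that the recursion makes only polynomially many calls.

### 6.2 Complexity analysis

**Theorem 3 (Polynomial time for any fixed number of contracts).** *The outcome of a perfect-information game with contracts can be computed in time $2^{O(k)}\mathrm{poly}(m)$, for any number of players. In particular, the three-contract problem is solvable in polynomial time.*

The Exponential Time Hypothesis (ETH) implies that 3-SAT on $n$ variables has no $2^{o(n)}$-time algorithm (Impagliazzo and Paturi, 2001).

**Theorem 4 (Unboundedly many contracts).** *Deciding whether $\mathrm{out}(G)$ is a given outcome is PSPACE-complete. Under ETH it cannot be decided in time $2^{o(k)}\mathrm{poly}(m)$. Both lower bounds hold in the setting of Section 5, with distinct outcomes at all leaves.*

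Equation (4) also gives upper bounds under imperfect information. There a cut keeps the same actions throughout an information set. A cut game need not have a unique equilibrium, so we fix a selection rule $o$ that assigns it an outcome in $Z$.

**Proposition 2.** *Let distinct players $1,\dots,k$ deploy public contracts before an imperfect-information game with selection rule $o$. For fixed $k$, the outcome is computable in polynomial time with an oracle for $\Sigma_k^p$ relative to $o$. For unbounded $k$, it is computable in polynomial space whenever $o$ is.*

The proofs for this section are in Appendix C.

## 7 Conclusion

Writing the follower's best manipulation as a signed score reduces each smart contract to a binary choice. For perfect-information games with strict preferences, this gives polynomial time for every fixed number of contracts, the optimal growth in that number under ETH, and PSPACE-completeness in general. Our results concern deterministic contracts in games without chance moves. We have not optimized the polynomial in Theorem 3.

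## Appendix A: Proof for Section 4

We prove three lemmas and then Theorem 1. We use the following fact throughout. If $f$ is nondecreasing in each argument and the arguments range independently over finite nonempty sets $A_1,\dots,A_q$, then

$$
\max f(x_1,\dots,x_q)=f(\max A_1,\dots,\max A_q), \tag{6}
$$

and likewise for min.

**Lemma 1.** *For a $j$-signed score $s$, the map $(x_1,\dots,x_q)\mapsto x_1\oplus\cdots\oplus x_q$ on $s(Z)^q$ is nondecreasing in each argument.*

*Proof.* It suffices to consider $x\mapsto x\oplus y$. This map equals $x$ for $x<-|y|$, equals $y$ for $-|y|\le x\le|y|$, and equals $x$ for $x>|y|$. Since $-|y|\le y\le|y|$, it is nondecreasing. ∎

In the next two lemmas, $T$ is a plain tree whose root is owned by $j$ and has children $T_1,\dots,T_q$.

**Lemma 2.** *If $j$ is free in $\pi$ and $s$ is $j$-signed, then $V(T,\pi,s)=\bigoplus_aV(T_a,\pi,s)$.*

*Proof.* We use induction on the length of $\pi$, for all $T$ at once. For the empty alignment the claim is the definition of $\mathrm{out}(T)$, because $|s|=r_j$.

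Let $\pi=i^\epsilon\pi'$, so that $i\ne j$. A cut of $T$ for $i$ is a tuple $(c_1,\dots,c_q)$ of independent cuts of the children. By the induction hypothesis, Lemma 1 and (6),

$$
V(T,\pi,s)=\operatorname*{opt}_{c_1,\dots,c_q}\bigoplus_aV(T_a^{c_a},\pi',s)=\bigoplus_a\operatorname*{opt}_{c_a}V(T_a^{c_a},\pi',s)=\bigoplus_aV(T_a,\pi,s).\qquad∎
$$

**Lemma 3.** *If $j$ has sign $+$ in $\pi$, then $V(T,\pi,s)=\max_aV(T_a,\pi,s)$ for every score $s$. For the sign $-$, the same holds with min.*

*Proof.* We treat the sign $+$, as the other case is symmetric. By (2), $V(\cdot,\pi,s)\ge t$ is equivalent to $V(\cdot,\pi,s_{j,\{s\ge t\}})>0$. It is therefore enough to prove the identity for $j$-signed $s$. We use induction on the position of $j$ in $\pi$.

Suppose $\pi=j^+\pi'$. A cut for $j$ keeps a nonempty set $B$ of children and cuts each of them. Since $j$ is free in $\pi'$, Lemma 2 gives

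$$
V(T,\pi,s)=\max_{B,\,(c_a)}\ \bigoplus_{a\in B}V(T_a^{c_a},\pi',s).
$$

The operation $\oplus$ returns one of its arguments, so the maximum is attained with a singleton $B$. It equals $\max_aV(T_a,\pi,s)$.

Now suppose $\pi=i^\epsilon\pi'$ with $i\ne j$. By the induction hypothesis and (6),

$$
V(T,\pi,s)=\operatorname*{opt}_{c_1,\dots,c_q}\max_aV(T_a^{c_a},\pi',s)=\max_aV(T_a,\pi,s).\qquad∎
$$

**Proof of Theorem 1.** The statements about move nodes are Lemmas 2 and 3 applied to $\widehat G$. Let $G=C_jG'$ and $T=\widehat{G'}$, so that $\widehat G=X_j(T)$.

If $j$ is free and $s$ is $j$-signed, Lemma 2 gives $V(G,\pi,s)=\bigoplus_cV(T^c,\pi,s)$. The element of largest absolute value in a finite set is its maximum or its minimum. By (1), these are $V(T,j^+\pi,s)$ and $V(T,j^-\pi,s)$. This proves (4).

If $j$ has sign $+$, Lemma 3 gives $V(G,\pi,s)=\max_cV(T^c,\pi,s)$. The value $V(T^c,\pi,s)$ is expression (1) for $T$, with the maximum for $j$ restricted to cuts that keep only children kept by $c$. It is therefore at most $V(T,\pi,s)$, with equality when $c$ keeps everything. The sign $-$ is symmetric. ∎

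## Appendix B: Proof for Section 5

**Proof of Theorem 2.** Let $T_i=\widehat{\Gamma_i}$. For a plain tree $T$, let $I_i(T)$ be the set of outcomes $\mathrm{out}(T^{c_1,\dots,c_i})$ over all cuts of players $1,\dots,i$.

Fix $i\ge2$. The root of $T_i$ belongs to player $i$ and has the children $T_{i+1}^c$. Players $1,\dots,i-1$ cut these children independently. They can thus select any one outcome from each set $I_{i-1}(T_{i+1}^c)$, and player $i$ takes her favorite among those selected. As in FBM, they can induce $z$ exactly when two conditions hold:

- The outcome $z$ belongs to one of these sets.
- Each of these sets contains an outcome that player $i$ ranks no higher than $z$.

The first condition says $z\in I_i(T_{i+1})$. The second says

$$
r_i(z)\ge\max_c\ \min\{r_i(z'):z'\in I_{i-1}(T_{i+1}^c)\}=\tau_i.
$$

Hence $I_{i-1}(T_i)=I_i(T_{i+1})\cap\{r_i\ge\tau_i\}$. All $k$ players together can force any leaf of $G$, so $I_k(G)=Z$. It follows that $I_1(T_2)$ is the set in the theorem. By definition, $\mathrm{out}(T_1)$ is player 1's favorite element of $I_1(T_2)$.

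Suppose every player ranks $z'$ at least as high as this outcome. Then $z'$ passes all the thresholds, and player 1 ranks it at least as high as her favorite in the set. So $z'$ is that outcome, which proves Pareto efficiency.

For the running time, let $t_d$ be the cost of computing one value when $d$ contracts remain above $G$ and all earlier players are aligned. Theorem 1(b) gives $t_0=O(m)$. Binary search with (2) and (4) gives $t_d\le h\,(2t_{d-1}+O(\ell))$, so $t_d=O(m(2h)^d)$. Computing $\tau_i$ costs $t_{k-i}$. Summing over $i\ge2$ and adding $O(k\ell)$ for the final selection gives $O(m(2h)^{k-2})$. ∎

## Appendix C: Proofs for Section 6

### C.1 Proof for Proposition 1

Define $H(G,\pi)$ recursively, where $j$ is the owner of the root of $G$.

- If $G$ is a leaf, so is $H(G,\pi)$.
- If the root is a move node with one child $G'$, or $G=C_jG'$ with $j$ in $\pi$, set $H(G,\pi)=H(G',\pi)$. By Theorem 1 and (2), the two pairs have the same functions $V$ and $W$.
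- If $G=C_jG'$ with $j$ free, create a node $v$ with children $H(G',j^+\pi)$ and $H(G',j^-\pi)$.
- If the root is a move node with children $G_1,\dots,G_q$ and $q\ge2$, let $G''$ be $G$ with $G_1$ removed. Create a node $v$ with children $H(G_1,\pi)$ and $H(G'',\pi)$.

If $j$ is free, set $s_{v,S}=s_{j,S}$. Then (5) follows from Theorem 1(a), associativity of $\oplus$, and (3).

If $j$ has sign $+$, let $s_{v,S}$ be $2$ on $S$ and $-1$ elsewhere. The right side of (5) then says that $W_L(S)$ or $W_R(S)$ holds. If $j$ has sign $-$, let $s_{v,S}$ be $1$ on $S$ and $-2$ elsewhere. The right side then says that both hold. In each case (5) follows from Theorem 1(b).

All three scores are pointwise nondecreasing in $S$. Take $H=H(G,\emptyset)$. A leaf of $G$ is duplicated only at the first contract of each player on its path, so it has at most $2^k$ copies. ∎

### C.2 Proof for Theorem 3

Fix a call Test$(u,S)$ at an internal node. We establish three lemmas about its guesses.

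**Lemma 4.** *$W_u(S)$ holds if and only if there is a guess under which every end accepts.*

*Proof.* We prove the corresponding statement for each large node $v$ and each set $S_v$, from the bottom up. At an end it is the definition of acceptance.

At a link, (5) says that the large child has value at least $1-y$, since values are integers. By (2), this is the predicate $W$ of the large child on the set it receives.

At a fork, $V_L(s)+V_R(s)>0$ holds exactly when some integer $\theta_v\in[-\ell,\ell]$ satisfies $V_L(s)\ge\theta_v$ and $V_R(s)\ge1-\theta_v$. For the forward direction, take $\theta_v=V_L(s)$. By (2), these two inequalities are the predicates of the children on the sets they receive. The forks in the two subtrees are disjoint, so guesses for them can be combined. ∎

**Lemma 5.** *If an end $w$ rejects under $\theta$, then it rejects under every $\theta'\in P_w(\theta)$.*

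*Proof.* Use primes for the quantities produced by $\theta'$. We show that $S'_v\subseteq S_v$ along the path from $u$ to $w$. The two sets agree at $u$. If the inclusion holds at $v$, then $s'\le s$ pointwise, and there are three cases.

- At a fork where the path turns left, $\theta'_v\ge\theta_v$. So $\{s'\ge\theta'_v\}\subseteq\{s\ge\theta_v\}$.
- At a fork where it turns right, $\theta'_v\le\theta_v$. So $\{s'\ge1-\theta'_v\}\subseteq\{s\ge1-\theta_v\}$.
- At a link, monotonicity of $V$ gives $y'\le y$. So $\{s'\ge1-y'\}\subseteq\{s\ge1-y\}$.

Thus $S'_w\subseteq S_w$, and the claim follows from monotonicity of $W_w$. ∎

**Lemma 6.** *Every nonempty set $K$ of guesses has a balanced guess. One can be found with $O(D\ell)$ counts of the form $|K\cap B|$, where $B$ is a box.*

*Proof.* Let $e_v$ be the number of ends in the subtree of $v$. We assign sets $K_v$ to the large nodes from the top down, starting with $K_u=K$. A link passes its set on unchanged.

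At a fork $v$ with children $L,R$, let $\theta_v$ be the largest integer in $[-\ell,\ell]$ such that at least a fraction $e_L/e_v$ of the guesses $\theta'\in K_v$ satisfy $\theta'_v\ge\theta_v$. These guesses form $K_L$. Less than that fraction satisfy $\theta'_v\ge\theta_v+1$. Hence at least a fraction $e_R/e_v$ satisfy $\theta'_v\le\theta_v$, and these form $K_R$.

By induction, $|K_v|\ge|K|\,e_v/e$. At an end $w$ we have $e_w=1$ and $K_w=K\cap P_w(\theta)$, so $\theta$ is balanced. Every $K_v$ is the intersection of $K$ with a box, and each fork tries at most $2\ell+1$ values. ∎

**Proof of Theorem 3.** *Correctness.* We use induction on the number of leaves below $u$, so the recursive calls are correct. If Algorithm 2 returns true, then $W_u(S)$ holds by Lemma 4. By Lemma 5, a guess under which every end accepts is never removed. So if the algorithm returns false, $W_u(S)$ fails by Lemma 4.

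*Number of rounds.* Initially $|K|\le2^{hD}$, and each round multiplies $|K|$ by at most $1-1/D$. After $hD^2$ rounds we would have $|K|\le2^{hD}\exp(-hD)<1$. Since $h\le D^2$, there are at most $D^4$ rounds.

*Work within a call.* We store $K$ as the list of at most $D^4$ removed boxes. Each of them has at most one breakpoint in each coordinate. To count $K\cap B$, split each coordinate at these breakpoints and at the two endpoints of $B$. This gives at most

$$
(D^4+3)^D=2^{O(\sqrt h\log h)}=O(\ell)
$$

cells, each of which lies inside or outside each box. We add up the sizes of the cells that lie in $B$ and in no removed box. These sizes have $O(hD)$ bits. By Lemma 6, the work in one call, excluding its recursive calls, is polynomial in $\ell$ and the size of $H$.

*Number of calls.* Let $N\le2^km$ be the number of leaves of $H$. In a call with $n$ leaves, the subtrees of the small nodes partition those leaves, and each has at most $\max(1,n/D)$ of them. Each small node receives at most $hD^4\le D^6$ calls.

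The recursion therefore has depth at most $d^*=\lceil\log_DN\rceil$. The leaf counts of the calls at depth $d$ sum to at most $ND^{6d}$. Since $D^{d^*}\le DN$, the total number of calls is at most

$$
\sum_{d=0}^{d^*}ND^{6d}\le2D^6N^7.
$$

Finally, $\mathrm{out}(G)$ is the unique $z$ for which Test$(\text{root},\{z\})$ returns true. Trying all $z$ takes time $(2^km)^{O(1)}$. ∎

### C.3 Proof for Theorem 4

**Membership.** Evaluate Theorem 1 depth first, using (2) to pass to a signed score at each node of a free player. The recursion has depth $O(m)$. Each level stores an alignment, a score and a constant number of counters, so the space used is polynomial.

**The reduction.** Deciding a quantified formula $\Phi=Q_3x_3\cdots Q_kx_k\,\varphi$ with $\varphi$ in CNF is PSPACE-complete (Stockmeyer and Meyer, 1973). Add the clause $x_j\vee\neg x_j$ for each $j$, so that every literal occurs.

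The players are $1,\dots,k$, and the outcomes are $\top,\bot,z^*,n_3,\dots,n_k$. The plain tree $G$ is as follows.

- At the root, player 1 either takes the leaf $\top$ or continues.
- Player 2 then takes the leaf $\bot$, takes the leaf $z^*$, or continues.
- Player 1 then picks a clause, and player 2 picks a literal in it.
- The literal $\neg x_j$ is a leaf $n_j$. The literal $x_j$ is a node of player $j$ with leaves $\top$ and $\bot$.

Let $S_0=\{\top\}\cup\{n_j:Q_j=\exists\}$. Player 2 ranks the outcomes of $S_0$ highest and $z^*$ immediately below them. Every other player ranks $z^*$ highest. Each player $j\ge3$ gives rank 1 to $n_j$. She gives rank 2 to $\top$ if $Q_j=\forall$, and to $\bot$ if $Q_j=\exists$. The remaining ranks are arbitrary. The instance is $\Gamma_1=C_1\cdots C_kG$.

**Two forced cases.** For $3\le j\le k+1$, consider alignments $\pi$ of the players $1,\dots,j-1$ in which player 1 has sign $-$ and player 2 has sign $+$. We claim that

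$$
W(\Gamma_j,\pi,S)\text{ is false if }\top\notin S,\text{ and true if }\top,\bot\in S. \tag{7}
$$

For $j=k+1$, this follows from Theorem 1(b) at the first two nodes of $G$. It passes from $j+1$ to $j$ by (4), because $x\oplus y$ has the common sign of $x$ and $y$ when their signs agree.

**Simulating the quantifiers.** Call $(\pi,S)$ *regular at $j$* if:

- $\top\in S$ and $\bot,z^*\notin S$;
- for $3\le i<j$, we have $n_i\in S$ exactly when $i$ has sign $-$;
- for $i\ge j$, we have $n_i\in S$ exactly when $Q_i=\exists$.

For $3\le i<j$, read $x_i$ as true when $i$ has sign $+$. We show by downward induction on $j$ that, for regular pairs,

$$
W(\Gamma_j,\pi,S)\iff Q_jx_j\cdots Q_kx_k\,\varphi. \tag{8}
$$

For $j=k+1$, apply Theorem 1(b). The node for $x_i$ is true exactly when $i$ has sign $+$. The leaf for $\neg x_i$ is true exactly when $i$ has sign $-$. The nodes above them evaluate $\varphi$.

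For $j\le k$, put $s=s_{j,S}$, $x=V(\Gamma_{j+1},j^+\pi,s)$ and $y=V(\Gamma_{j+1},j^-\pi,s)$. Then $y\le x$. By (3) and (4), the left side of (8) says $x+y>0$. Define

$$
A=W(\Gamma_{j+1},j^+\pi,S\setminus\{n_j\}),\qquad B=W(\Gamma_{j+1},j^-\pi,S\cup\{n_j\}).
$$

Both pairs are regular at $j+1$. The first sets $x_j$ to true and the second sets it to false.

(i) Suppose $Q_j=\forall$. Then $s(n_j)=-1$, $s(\top)=2$, and all other scores have absolute value at least 3. The set $\{s\ge3\}$ omits $\top$, so (7) gives $x\le2$. Hence $x+y>0$ exactly when $x\ge2$ and $y\ge-1$. By (2), this is $A\wedge B$.

(ii) Suppose $Q_j=\exists$. Then $s(n_j)=1$, $s(\bot)=-2$, and all other scores have absolute value at least 3. The set $\{s\ge-2\}$ contains $\top$ and $\bot$, so (7) gives $y\ge-2$. Hence $x+y>0$ exactly when $x\ge3$ or $y\ge1$. By (2), this is $A\vee B$.

This proves (8).

**Reading off the answer.** The pair $(2^+1^-,S_0)$ is regular at 3, and $S_0=\{r_2>r_2(z^*)\}$. By (8) and (2), $\Phi$ is true exactly when $\tau_2>r_2(z^*)$. The outcome $z^*$ passes the threshold of every player $j\ge3$ and is player 1's favorite. By Theorem 2,

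$$
\mathrm{out}(\Gamma_1)=z^*\iff\Phi\text{ is false}.
$$

PSPACE is closed under complement, so the problem is PSPACE-hard. A 3-SAT instance on $n$ variables gives $k=n+2$ and $m=\mathrm{poly}(n)$, which proves the bound under ETH.

To make the leaves distinct, give each leaf its own copy of its outcome, and let every player rank the copies of an outcome consecutively. By induction on the expanded tree, the new subgame perfect outcome is a copy of the old one. The outcome $z^*$ has only one copy, so the reduction is unaffected. ∎

### C.4 Proof for Proposition 2

Let $G$ be the underlying game. Contracts are public, so each copy of $G$ in the expansion can be cut independently of the others. Regard each copy as a terminal position whose outcome, after all cuts, is given by $o$. The proof of Lemma 2 uses only this independence and the choice made at the root. Hence (4) holds at each of the $k$ contract nodes.

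Binary search with (2) and (4) reduces the computation of the outcome to at most $(2h)^k$ values $V(G,\pi,s)$. Each is found from $h$ statements of the form

$$
Q_kc_k\cdots Q_1c_1:\quad o(G^{c_1,\dots,c_k})\in S,
$$

where each $Q_i$ is $\exists$ or $\forall$ and each cut has polynomial size. Such a statement can be decided with an oracle for $\Sigma_k^p$ relative to $o$. For fixed $k$ there are polynomially many statements. For unbounded $k$, both the recursion and the statements can be evaluated depth first in polynomial space. ∎
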